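# Sharp Approximation Rates for Graph Homomorphism Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of functions on graphs of unbounded size by polynomials of homomorphism densities. NT and Maehara proved that the densities of a pattern family $\mathcal F$ approximate every continuous $\mathcal F$-invariant function of bounded graphons. We drop the invariance assumption, admit the unbounded graphons that describe sparse graphs, and determine the optimal error when $\mathcal F$ consists of the patterns of maximum degree at most $\Delta$. For Lipschitz functions the worst-case error is $\Theta(\Delta^{-1/2})$, whereas the classical inverse counting lemma gives $O((\log\Delta)^{-1/2})$. More generally, on graphons whose eigenvalues obey $|\lambda_j|\le a_j$, with $1=a_1\ge a_2\ge\cdots$, the optimal error is
$$\max_{d\le\Delta}\min\{a_d,\sqrt d/\Delta\}$$
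up to absolute constants. One polynomial attains this rate for all sequences $a$ at once. The rate $\Theta(\Delta^{-1/2})$ also holds with vertex features of any dimension.

## 1 Introduction

### 1.1 Background

A simple way to turn a graph into a vector is to fix a family $\mathcal F$ of patterns and record the homomorphism density $t(F,G)$ of each $F\in\mathcal F$. This vector ignores the vertex labels and is defined for graphs of every size. It also extends to graphons, the limits of graph sequences. Its value for learning depends on the following problem.

**Problem 1 (Approximation Problem).** Given a pattern family $\mathcal F$ and a function $f$ of graphons, find a polynomial $h$ in finitely many of the densities $t(F,\cdot)$, $F\in\mathcal F$, such that $|f-h|$ is small everywhere.

NT and Maehara [1, Theorem 11] showed that the error can be made arbitrarily small on $[0,1]$-valued graphons if $f$ is continuous and *$\mathcal F$-invariant*. Invariance means that $f$ takes the same value on any two graphons with the same $\mathcal F$-densities.

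This theorem leaves two matters open. First, a target function has no reason to be invariant for the family that a learner selects, and the theorem then says nothing about the error. Second, as its authors point out, it concerns dense graphs. Sparse graphs with heavy-tailed degrees are described by graphons that are bounded only in $L^p$ [2]. On that space, only the patterns of maximum degree at most $p$ always have finite density, so a degree bound on the patterns cannot be avoided. This leads to our question.

**Question 2.** How accurately do patterns of maximum degree $\Delta$ approximate an arbitrary continuous function, and how does the accuracy depend on the input graphon?

### 1.2 Bounded-Degree Patterns as an Approximator

The answer is governed by a threshold in the spectrum. Patterns of degree $\Delta$ recover the part of a graphon that belongs to its $d$ leading eigenvalues with error $O(\sqrt d/\Delta)$. Conversely, they can miss a change of this order even when the eigenvalues involved are themselves only $O(\sqrt d/\Delta)$.

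The results are the following.

- We prove a pointwise error bound for every continuous function on $L^p$ graphons, and show that it is optimal up to absolute constants for every prescribed decay of the eigenvalues (Theorem 6).
- We show that all homomorphism densities together determine a graphon in the unit ball of $L^p$ up to distance $\Theta(p^{-1/2})$ (Theorem 14). Our approximants can be evaluated on $N$-vertex random graphs of average degree $N^\gamma$, for any $\gamma>0$ (Theorem 15).
- We prove the rate $\Theta(\Delta^{-1/2})$ with vertex features, uniformly in their dimension (Theorem 16). We also show that an encoder shared by all pattern vertices, as in [1], does not separate featured graphons (Theorem 17).

The paper is theoretical. We measure patterns by their maximum degree and do not bound their number of vertices.

### 1.3 Related Works

#### 1.3.1 Universality and Inverse Counting

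Diao et al. [3] proved that the densities of all simple graphs span a dense set of continuous graphon functions. Further universality theorems cover message passing [4], higher-order networks with signals [5], and general models for inputs of varying size [6]. These results are qualitative.

The best published rate that we know for Question 2 comes from the inverse counting lemma of Borgs, Chayes, Lovász, Sós and Vesztergombi [7, 8]. It implies that $[0,1]$-valued graphons with equal densities of all $k$-vertex graphs are within cut distance $50/\sqrt{\log k}$. This gives an error $O(1/\sqrt{\log\Delta})$, for bounded graphons only. For other families, Böker [9] proved qualitative inverse counting lemmas for trees and paths. Dahan et al. [10] bounded the edit distance between graphs that agree on patterns of bounded treewidth, in terms of their order or VC dimension.

#### 1.3.2 Bounded-Degree Patterns and Moments

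Roberson [11] proved that bounded-degree patterns do not determine finite graphs up to isomorphism. Cai and Young [12] characterized the resulting equivalence of finite graphs through invariant theory. Kunszenti-Kovács [13] studied moment conditions under which unbounded graphons are determined by their densities. We determine how far apart indistinguishable graphons can be.

Several of our tools come from earlier work.

- The description of a graphon by the joint law of its eigenfunctions is due to Szegedy [14], and subdividing edges to access the spectrum is standard [8].
- Orthogonal invariant theory was applied to graph parameters in [15, 16]. Lemma 9 adapts that idea.
- Bounding a transport distance by matching moments is dual to Jackson's theorem; see [17, 18]. Lemma 10 uses the classical smoothing proof of that theorem.
- The lower bounds use Gilbert–Varshamov codes and Korobov's lattice rules [19].

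## 2 Graphs without Features

### 2.1 Definition

A *kernel* is a symmetric square-integrable function $K:\Omega^2\to\mathbb R$ on a standard probability space, which may have atoms. A *graphon* is a nonnegative kernel. A finite simple graph is a $\{0,1\}$-valued graphon on its vertex set with the uniform measure.

We write $T_K$ for the integral operator of $K$ on $L^2(\Omega)$ and $\|T_K\|$ for its operator norm. Its nonzero eigenvalues are listed with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, followed by zeros if the rank is finite.

The *cut norm* is $\|K\|_\square=\sup_{A,B}|\int_{A\times B}K|$. It satisfies
$$\tfrac14\sup_{|g|\le1}\|T_Kg\|_1\le\|K\|_\square\le\|T_K\|.\tag{1}$$
The *cut distance* $\delta_\square(W,U)$ is the infimum of $\|W-U\|_\square$ over all couplings of the two probability spaces, with both kernels pulled back to the coupling [20]. Pulling back preserves the nonzero eigenvalues. We identify graphons at distance zero.

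For $2\le p\le\infty$, let $\mathcal W_p$ be the space of graphons with $\|W\|_p\le1$. Thus $\mathcal W_\infty$ is the graphon space of [1], and $\mathcal W_\infty\subseteq\mathcal W_p$. Every $W\in\mathcal W_p$ has $\sum_j\lambda_j^2\le1$, and hence
$$|\lambda_j|\le j^{-1/2}.\tag{2}$$

The letters $c,C,c_0,C_0,\dots$ denote positive absolute constants.

### 2.2 Homomorphism Densities

The *homomorphism density* of a simple graph $F$ is
$$t(F,W)=\int_{\Omega^{V(F)}}\prod_{uv\in E(F)}W(z_u,z_v)\,dz .$$

Let $\mathcal D_\Delta$ be the family of simple graphs of maximum degree at most $\Delta$, where $\Delta\ge2$. For $\ell\ge3$ we also use a sparse subfamily $\mathcal D_{\Delta,\ell}\subseteq\mathcal D_\Delta$. Its members are obtained from multigraphs of maximum degree at most $\Delta$ by replacing every edge with a path of length at least $\ell$. Loops are allowed; a loop counts twice in the degree and becomes a cycle.

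**Example 3.** If $W(z,z')=w(z)w(z')$, then $t(F,W)=\prod_{u\in V(F)}\mathbb E\,w^{\deg u}$. Hence every pattern with a vertex of degree greater than $p$ has infinite density somewhere on $\mathcal W_p$.

Below this degree, the densities behave as in the bounded case.

**Theorem 4** ([2, Theorem 2.13 and Section 2.9]). *The space $(\mathcal W_p,\delta_\square)$ is compact. If $\Delta<p$, then $t(F,\cdot)$ is continuous on $\mathcal W_p$ for every $F\in\mathcal D_\Delta$.*

For $p>2$, each $|\lambda_j|$ is also continuous on $\mathcal W_p$. Indeed, Riesz–Thorin interpolation between $L^\infty\to L^1$ and $L^{p'}\to L^p$ gives
$$\|T_K\|\le C\|K\|_\square^{1-\theta}\|K\|_p^\theta,\qquad \theta=p'/2<1,$$
where $p'$ is the conjugate exponent, and singular values are 1-Lipschitz in the operator norm.

### 2.3 Homomorphism Densities as Embeddings

Two graphons are *$\mathcal F$-indistinguishable* if their densities agree for all $F\in\mathcal F$. An embedding cannot follow the variation of a function within a class of indistinguishable inputs. The next theorem says that this is the only source of error. It is a pointwise form of the classical distance formula in the Stone–Weierstrass theorem [21].

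**Theorem 5.** *Let $\mathcal K$ be a compact metric space, and let $\Psi=(t_i)_{i\in I}$ be a countable family of continuous real functions on $\mathcal K$. Let $f,b:\mathcal K\to\mathbb R$ be continuous. Suppose that, for each $W\in\mathcal K$, the values of $f$ on the fiber $\Psi^{-1}(\Psi(W))$ lie in an interval of length $2b(W)$. Then for every $\eta>0$ there is a polynomial $h$ in the $t_i$ with $|f-h|\le b+\eta$ on $\mathcal K$.*

*Proof.* The image $\mathcal Y=\Psi(\mathcal K)\subseteq\mathbb R^I$ is compact and metrizable. For $y\in\mathcal Y$, let $m_y$ be the average of the maximum and the minimum of $f$ on $\Psi^{-1}(y)$. The set $\{W:|f(W)-m_y|\ge b(W)+\eta/2\}$ is compact and misses this fiber. So the complement of its image is an open neighborhood of $y$ in $\mathcal Y$.

Choose finitely many of these neighborhoods that cover $\mathcal Y$, belonging to points $y_j$, and a subordinate partition of unity $(\chi_j)$. Then $g=\sum_jm_{y_j}\chi_j$ satisfies $|f-g\circ\Psi|\le b+\eta/2$. The coordinates separate the points of $\mathcal Y$. By the Stone–Weierstrass theorem, $g$ is within $\eta/2$ of a polynomial in them. ∎

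The case $\mathcal K=\mathcal W_\infty$, $b=0$ is the universality theorem of [1]. By Theorem 4, that theorem also holds on $\mathcal W_p$ for every $\mathcal F\subseteq\mathcal D_\Delta$ with $\Delta<p$. For a function that is not invariant, we have to find the diameters of the fibers.

### 2.4 Expressive Power: Sharp Universality Theorem

A *profile* is a sequence $1=a_1\ge a_2\ge\cdots\ge0$. Let $\mathcal W_p(a)$ consist of the $W\in\mathcal W_p$ with $|\lambda_j|\le a_j$ for all $j$. Define
$$R_\Delta(a)=\max_{1\le d\le\Delta}\min\Big\{a_d,\frac{\sqrt d}{\Delta}\Big\},\qquad R_\Delta(W)=R_\Delta(1,|\lambda_2|,|\lambda_3|,\dots).$$
We always have $\Delta^{-1}\le R_\Delta\le\Delta^{-1/2}$, and $R_\Delta(W)\le R_\Delta(a)$ on $\mathcal W_p(a)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $f$ *has modulus $\omega$* if $|f(W)-f(U)|\le\omega(\delta_\square(W,U))$. By compactness, every continuous function on $\mathcal W_p$ has some modulus. Our main result is the following.

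**Theorem 6 (Sharp Universality Theorem).** *Let $\Delta\ge2$ and $\ell\ge3$ be integers, let $\Delta<p\le\infty$, and let $\omega$ be a modulus.*

*(i) For every $f:\mathcal W_p\to\mathbb R$ with modulus $\omega$ and every $\eta>0$, there is a polynomial $h$ in the densities of $\mathcal D_{\Delta,\ell}$ such that*
$$|f(W)-h(W)|\le\tfrac12\,\omega\big(114\,R_\Delta(W)\big)+\eta\qquad\text{for all }W\in\mathcal W_p .$$

*(ii) For every profile $a$, there is a function $f$ with modulus $\omega$ such that every $\mathcal D_\Delta$-invariant function $h$ satisfies*
$$|f(W)-h(W)|\ge\tfrac12\,\omega\big(c\,R_\Delta(a)\big)\qquad\text{for some }W\in\mathcal W_\infty(a).$$
*For the profile $a\equiv1$, the graphon $W$ can be taken to be a finite simple graph.*

Part (ii) applies to any readout of the densities, including a neural network. Table 1 lists some special cases.

**Table 1.** Optimal error for 1-Lipschitz functions and patterns of maximum degree $\Delta$.

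| Inputs | Order of the error |
|---|---|
| all finite graphs, or all of $\mathcal W_p$ with $p>\Delta$ | $\Delta^{-1/2}$ |
| profile $a_j=j^{-\alpha}$, with $\alpha\ge1/2$ | $\Delta^{-2\alpha/(2\alpha+1)}$ |
| profile $a_j=e^{1-j}$ | $\sqrt{\log\Delta}/\Delta$ |
| rank at most $r$ | $\sqrt{\min\{r,\Delta\}}/\Delta$ |
| positive semidefinite graphons in $\mathcal W_\infty$ (Remark 11) | $1/\Delta$ |

Theorem 6 rests on two matching estimates for the fibers.

**Theorem 7.** *Let $2\le\Delta\le p$ and $\ell\ge3$. If $W,U\in\mathcal W_p$ are $\mathcal D_{\Delta,\ell}$-indistinguishable, then they have the same nonzero eigenvalues, and for every $d\ge1$,*
$$\delta_\square(W,U)\le112\,\frac{\sqrt d}{\Delta}+2|\lambda_{d+1}| .\tag{3}$$
*In particular, $\delta_\square(W,U)\le114\,R_\Delta(W)$.*

**Theorem 8.** *For every $\Delta\ge2$ and every profile $a$, there are $\mathcal D_\Delta$-indistinguishable $W,U\in\mathcal W_\infty(a)$ with $\delta_\square(W,U)\ge cR_\Delta(a)$. There are also two $\mathcal D_\Delta$-indistinguishable finite simple graphs of equal order at cut distance at least $1/(3840\sqrt\Delta)$.*

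*Proof of Theorem 6.* By Theorem 7, the $\mathcal D_{\Delta,\ell}$-class of $W$ has diameter at most $114R_\Delta(W)$. The function $b(W)=\frac12\omega(114R_\Delta(W))$ is continuous because the $|\lambda_j|$ are. Theorems 4 and 5 now give (i).

For (ii), take $W,U$ from Theorem 8 and put $f=\omega(\delta_\square(\cdot,W))$. This function has modulus $\omega$, since $\omega$ is subadditive. An invariant $h$ has $h(W)=h(U)$, so its error at $W$ or at $U$ is at least $\frac12\omega(\delta_\square(W,U))$. ∎

### 2.5 Upper Bound: Moments of Eigenfunctions

The proof of Theorem 7 has two steps. The densities determine the low-order moments of the eigenfunctions, and equal moments yield a coupling.

We use the first fundamental theorem for the orthogonal group [22, Chapter 5]: the $O(D)$-invariant polynomials of a finite tuple of tensors over $\mathbb R^D$ are spanned by complete contractions. A complete contraction takes a tensor product of copies of the tensors and sums over the indices in pairs. These invariants separate orbits. Indeed, distinct orbits are disjoint compact sets, so we can average a polynomial that is close to 0 on one and close to 1 on the other.

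**Lemma 9.** *Under the assumptions of Theorem 7, $W$ and $U$ have the same nonzero eigenvalues. For every $d\ge1$ not exceeding their rank, there are orthonormal eigenfunctions $\varphi_j$ of $W$ and $\varphi'_j$ of $U$, with eigenvalues $\lambda_j$, such that the random vectors*
$$\xi=(\lambda_j\varphi_j)_{j\le d},\qquad\xi'=(\lambda_j\varphi'_j)_{j\le d}$$
*have the same mixed moments of degree at most $\Delta$. Moreover, $\mathbb E\|\xi\|_2^\Delta\le1$ and $\mathbb E\|\xi'\|_2^\Delta\le1$.*

*Proof.* Put $w_z=W(z,\cdot)$. Since $2\le\Delta\le p$, we have $\mathbb E\|w_z\|_2^\Delta\le\|W\|_\Delta^\Delta\le1$. Let $\Sigma$ be the union of $\{0\}$ and the spectra of $T_W$ and $T_U$. This set is compact, and its nonzero points are isolated.

For a multigraph $H$ of maximum degree at most $\Delta$ and real continuous functions $g_e$ on $\Sigma$, define
$$\Theta_W(H,g)=\int\prod_{e=uv\in E(H)}\big\langle w_{z_u},\,g_e(T_W)\,w_{z_v}\big\rangle\,dz .\tag{4}$$
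This expression is multilinear in the $g_e$. By Cauchy–Schwarz,
$$|\Theta_W(H,g)|\le\prod_e\|g_e\|_\infty\prod_u\mathbb E\|w_z\|_2^{\deg u}\le\prod_e\|g_e\|_\infty .$$

Suppose that $g_e(s)=s^{k_e}$ with $k_e\ge\ell-2$. By Tonelli's theorem, (4) is then the density of the graph obtained by replacing each edge $e$ with a path of length $k_e+2$. That graph belongs to $\mathcal D_{\Delta,\ell}$. By the Stone–Weierstrass theorem, these monomials span a dense subspace of the continuous functions on $\Sigma$ that vanish at 0. Therefore
$$\Theta_W(H,g)=\Theta_U(H,g)\quad\text{whenever }g_e(0)=0\text{ for all }e.\tag{5}$$

Take for $H$ a single loop, and for $g$ the indicator of a point $\lambda\ne0$. Then (4) is $\lambda^2$ times the multiplicity of $\lambda$. Hence the nonzero spectra agree, and we list them in the same order.

Let $D\ge d$ be the number of eigenvalues of absolute value at least $|\lambda_d|$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$. Choose any orthonormal eigenfunctions and form $\xi,\xi'$ with $D$ coordinates. Since $\xi_j(z)=\langle w_z,\varphi_j\rangle$, Bessel's inequality gives the stated moment bounds. For $k\ge0$ and $g(s)=s^k\mathbf 1[|s|\ge|\lambda_d|]$, we have
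$$\langle w_z,g(T_W)w_{z'}\rangle=\xi(z)^\top\Lambda^k\xi(z').$$

Put $M_j=\mathbb E\,\xi^{\otimes j}$ and $M_j'=\mathbb E\,\xi'^{\otimes j}$. Every complete contraction of $(\Lambda,M_1,\dots,M_\Delta)$ is a product of traces of powers of $\Lambda$ and an expression (4) with functions of the last kind. Here the copies of the $M_j$ are the vertices of $H$, and the possibly empty chains of copies of $\Lambda$ between them are its edges.

By (5), all invariants of $(\Lambda,M_1,\dots,M_\Delta)$ and $(\Lambda,M'_1,\dots,M'_\Delta)$ agree. So there is $O\in O(D)$ with $O\Lambda O^\top=\Lambda$ and $O^{\otimes j}M'_j=M_j$ for $j\le\Delta$. As $O$ commutes with $\Lambda$, replacing $\xi'$ by $O\xi'$ only changes the orthonormal basis in each eigenspace of $U$. After this change, we keep the first $d$ coordinates. ∎

The next lemma gives one coupling that is accurate in all directions. Its constant does not depend on the dimension.

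**Lemma 10.** *Let $X,X'$ be random vectors in $\mathbb R^d$ with the same mixed moments of degree at most $\Delta$, where $\Delta\ge2$. Suppose that $\mathbb E\|X\|_1^\Delta\le S^\Delta$ and $\mathbb E\|X'\|_1^\Delta\le S^\Delta$ for some $S>0$. Then there is a coupling such that*
$$\big(\mathbb E\langle u,X-X'\rangle^2\big)^{1/2}\le\frac{56\,S}{\Delta}\qquad\text{for all }u\text{ with }\|u\|_2=1 .$$

*Proof.* The probability density on $\mathbb R$ proportional to $(\sin(s/4)/s)^4$ has mean 0 and variance 12. Its Fourier transform is supported in $[-1,1]$. Let $Z$ and $Z'$ have independent coordinates with this density, and be independent of $X$ and $X'$ respectively. Put
$$\tau=\frac{\Delta}{e^2S},\qquad Y=X+Z/\tau,\qquad Y'=X'+Z'/\tau .$$

Bernstein's inequality [23, Chapter 11] states that $\|\kappa'\|_1\le\tau\|\kappa\|_1$ for every $\kappa\in L^1(\mathbb R)$ whose Fourier transform is supported in $[-\tau,\tau]$. The density $g$ of $Z/\tau$ is a product of such functions, so $\|\partial^\alpha g\|_1\le\tau^{|\alpha|}$ for every multi-index $\alpha$. Taylor's formula with integral remainder gives, for every $x\in\mathbb R^d$,
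$$\Big\|g(\cdot-x)-\sum_{j<\Delta}\frac{(-x\cdot\nabla)^jg}{j!}\Big\|_{L^1}\le\frac{(\tau\|x\|_1)^\Delta}{\Delta!}.$$
The sum has the same expectation for $x=X$ and for $x=X'$. Hence the densities of $Y$ and $Y'$ differ in $L^1$ by at most $2(\tau S)^\Delta/\Delta!\le2e^{-\Delta}$.

Couple $Y$ and $Y'$ so that the event $B=\{Y\ne Y'\}$ has probability at most $e^{-\Delta}$. Using conditional distributions, extend this to a coupling of $(X,Z)$ and $(X',Z')$. Outside $B$ we have $X-X'=(Z'-Z)/\tau$. On $B$ we use $|\langle u,X-X'\rangle|\le\|X\|_1+\|X'\|_1$ and Hölder's inequality. Together,
$$\|\langle u,X-X'\rangle\|_{L^2}\le\frac{2\sqrt{12}}{\tau}+2S\,e^{-\Delta(1/2-1/\Delta)}\le\big(2\sqrt{12}\,e^2+4\big)\frac S\Delta\le\frac{56S}{\Delta},$$
where we used $e^{1-\Delta/2}\le2/\Delta$. ∎

*Proof of Theorem 7.* If the common rank is zero, both graphons vanish. Otherwise, it suffices to prove (3) for $d$ at most the rank.

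Take $\xi,\xi'$ from Lemma 9. Since $\|\xi\|_1\le\sqrt d\,\|\xi\|_2$, Lemma 10 applies with $S=\sqrt d$. Using conditional distributions, lift its coupling to a coupling $\pi$ of the two underlying spaces.

Define isometries $V,V':\mathbb R^d\to L^2(\pi)$ by $Vu=\sum_ju_j\varphi_j$ and $V'u=\sum_ju_j\varphi_j'$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then $(V-V')\Lambda u=\langle u,\xi-\xi'\rangle$, so $\|(V-V')\Lambda\|\le56S/\Delta$. Moreover,
$$V\Lambda V^*-V'\Lambda V'^*=(V-V')\Lambda V^*+V'\big((V-V')\Lambda\big)^* .$$
The operators $V\Lambda V^*$ and $V'\Lambda V'^*$ are within $|\lambda_{d+1}|$ of $T_W$ and $T_U$ respectively. Thus, on this coupling,
$$\|W-U\|_\square\le\|T_W-T_U\|\le\frac{112\,S}{\Delta}+2|\lambda_{d+1}| .\tag{6}$$
This proves (3).

For the last claim, let $a=(1,|\lambda_2|,|\lambda_3|,\dots)$ and $R=R_\Delta(a)$. Let $d\le\Delta$ be the largest index with $a_d\ge\sqrt d/\Delta$. Then $\sqrt d/\Delta\le R$. If $d<\Delta$, then $|\lambda_{d+1}|=\min\{a_{d+1},\sqrt{d+1}/\Delta\}\le R$. If $d=\Delta$, then $|\lambda_{d+1}|\le\Delta^{-1/2}=R$ by (2). In both cases (3) gives the bound $114R$. ∎

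**Remark 11.** Suppose in addition that $W,U\in\mathcal W_\infty$ are positive semidefinite. For every set $A$ of positive measure, the average of $(\sqrt{\lambda_j}\varphi_j)_{j\le d}$ over $A$ has squared norm at most the average of $W$ over $A^2$, which is at most 1. Hence $\sum_{j\le d}\lambda_j\varphi_j^2\le1$ almost everywhere, and integration gives $\sum_{j\le d}\lambda_j\le1$. By Cauchy–Schwarz, $\|\xi\|_1\le1$, and likewise for $\xi'$.

So (6) holds with $S=1$ for all $d$, and $\delta_\square(W,U)\le112/\Delta$. Theorem 5, applied to this closed class, gives the last row of Table 1. The rank-one pair in the proof of Theorem 8 shows that the row is sharp.

### 2.6 Lower Bound: Cubature Rules

We encode a probability measure $\mu$ on $[-1,1]^n$ as a bipartite kernel. The underlying space is the disjoint union of $[n]=\{1,\dots,n\}$ and $[-1,1]^n$. Each $i\in[n]$ has mass $1/(2n)$, and the cube carries the measure $\mu/2$. Put
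$$K_\mu(i,y)=K_\mu(y,i)=y_i,$$
and let $K_\mu$ vanish when both arguments lie on the same side.

**Lemma 12.** *Let $\mu,\nu$ be probability measures on $[-1,1]^n$.*

*(a) If they have the same moments of degree at most $\Delta$, then $\alpha+\beta K_\mu$ and $\alpha+\beta K_\nu$ have the same $\mathcal D_\Delta$-densities for all real $\alpha,\beta$.*

*(b) Suppose that $\nu(A)\ge3/4$ for a finite set $A$, and that every closed Euclidean ball of radius $r$ has $\mu$-measure at most $1/(4(|A|+n))$. Then $\delta_\square(K_\mu,K_\nu)\ge r/(64n)$.*

*Proof.* (a) Fix which pattern vertices are mapped to $[n]$, and fix their images. The images of the other vertices are independent points of the cube, and the integrand is a polynomial of degree at most $\Delta$ in each of them.

(b) Let $(Z,Z')$ be any coupling of the spaces of $K_\mu$ and $K_\nu$. For $\sigma\in\{\pm1\}^n$, let $g_\sigma=\sigma_i$ on the event $Z=i$, and let $g_\sigma=0$ when $Z$ lies in the cube. Define $\zeta(z')\in\mathbb R^n$ by $\zeta_i(z')=\mathbb E[K_\nu(z',Z')\mid Z=i]$. At a point $(y,z')$ with $y$ in the cube,
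$$\big((T_{K_\mu}-T_{K_\nu})g_\sigma\big)(y,z')=\frac1{2n}\langle\sigma,y-\zeta(z')\rangle .$$

The point $Z$ lies in the cube with probability $1/2$. The event $Z'\notin[n]\cup A$ has probability at most $1/8$. The event that $Z$ lies in the cube within distance $r$ of $\zeta([n]\cup A)$ also has probability at most $1/8$. So with probability at least $1/4$, the point $Z$ lies in the cube and $\|Z-\zeta(Z')\|_2>r$.

Now average over uniform $\sigma$, using Khintchine's inequality $\mathbb E|\langle\sigma,v\rangle|\ge\|v\|_2/2$. By (1),
$$4\|K_\mu-K_\nu\|_\square\ge\frac1{2n}\cdot\frac r2\cdot\frac14 .\qquad∎$$

To respect an arbitrary profile, we need kernels whose eigenvalues are no larger than a constant times their distance. We obtain them from a measure that is concentrated near the origin and has a cubature rule with few nodes of significant total weight.

**Lemma 13.** *Let $\Delta\ge2$ and $1\le n\le\Delta$. There are probability measures $\mu,\nu$ on $[-1,1]^n$, with the same moments of degree at most $\Delta$, such that*
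$$\|T_{K_\mu}\|=\|T_{K_\nu}\|\le C_0\frac{\sqrt n}{\Delta},\qquad\delta_\square(K_\mu,K_\nu)\ge c_0\frac{\sqrt n}{\Delta}.$$

*Proof.* Put $m=\lceil\Delta/n\rceil$, so that $\Delta\le mn\le2\Delta$. Give the circle $\mathbb T=[-\pi,\pi)$ its uniform probability measure. Let $J$ be the Jackson kernel, that is, the multiple of $(\sin(m\theta/2)/\sin(\theta/2))^4$ with mean 1. It is an even trigonometric polynomial of degree less than $2m$. Its normalizing factor is of order $m^{-3}$, so
$$0\le J(\theta)\le C\min\{m,\,m^{-3}\theta^{-4}\},\qquad\int_{\mathbb T}\theta^2J\le Cm^{-2}.\tag{7}$$
Let $\tilde\mu$ be the measure on $\mathbb T^n$ with density $\Pi(\theta)=\prod_iJ(\theta_i)$. Let $\mu$ be its image under the coordinatewise sine.

*Matching moments.* The number of $k\in\mathbb Z^n$ with $\|k\|_1\le3mn$ is at most $2^n\binom{3mn+n}{n}\le(22m)^n$. Choose a prime $P$ with $(22m)^n<P\le2(22m)^n$. Since $P>3mn$, each nonzero such $k$ is nonzero modulo $P$. By a union bound, some $v\in\mathbb Z_P^n$ has $\langle k,v\rangle\not\equiv0\pmod P$ for all these nonzero $k$.

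Let $L\subset\mathbb T^n$ be the subgroup of order $P$ generated by $2\pi v/P$. For any $\vartheta\in\mathbb T^n$, averaging over $L+\vartheta$ integrates exactly every trigonometric polynomial whose frequencies satisfy $\|k\|_1\le3mn$. This includes $Q(\sin\theta)\Pi(\theta)$ for every polynomial $Q$ of degree at most $\Delta$. Hence
$$\tilde\nu_\vartheta=\frac1P\sum_{\theta\in L+\vartheta}\Pi(\theta)\,\delta_\theta$$
is a probability measure, and its image $\nu_\vartheta$ under the sine has the same moments as $\mu$ up to degree $\Delta$.

*Few nodes carry most of the mass.* By (7) and Markov's inequality, the set $B=\{\theta\in\mathbb T^n:\|\theta\|_2\le C_1\sqrt n/m\}$ satisfies $\tilde\mu(B^c)\le1/12$ for a suitable $C_1$. By the formula for the volume of a ball, $B$ has uniform measure at most $(C_2/m)^n$. For uniformly random $\vartheta$,
$$\mathbb E\,\tilde\nu_\vartheta(B^c)=\tilde\mu(B^c)\le\tfrac1{12},\qquad\mathbb E\,|(L+\vartheta)\cap B|\le P(C_2/m)^n\le2(22C_2)^n .$$
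By Markov's inequality, some $\vartheta$ makes both quantities at most three times these bounds. Put $\nu=\nu_\vartheta$, and let $A$ be the image of $(L+\vartheta)\cap B$ under the sine. Then $\nu(A)\ge3/4$ and $|A|+n\le C_3^n$, where $C_3$ does not depend on $m$.

*Small balls.* Let $0<\varepsilon\le1$, and let $I$ be an interval of length $2\varepsilon/m$. We claim that $\mu(y_1\in I)\le C\sqrt\varepsilon$. On $|\theta|\le\pi/3$ we have $\cos\theta\ge1/2$ and $J\le Cm$, so this range contributes at most $C\varepsilon$. On the remaining range $J\le C$, and the preimage of $I$ under the sine has length at most $C\sqrt{|I|}$. This proves the claim.

Put $r=\varepsilon\sqrt n/(2m)$. A point in a ball of radius $r$ is within $\varepsilon/m$ of the center in at least $n/2$ coordinates. The coordinates are independent under $\mu$. So, for a sufficiently small absolute constant $\varepsilon$, the ball has measure at most
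$$2^n(C\sqrt\varepsilon)^{n/2}\le(4C_3)^{-n}\le\frac1{4(|A|+n)} .$$
Lemma 12(b) gives
$$\delta_\square(K_\mu,K_\nu)\ge\frac{\varepsilon}{128\,m\sqrt n}\ge\frac{\varepsilon\sqrt n}{256\,\Delta}.$$

*Operator norms.* Both measures have second moment matrix $s^2I_n$, where $s\le C/m$ by (7). The off-diagonal block of either operator sends $g\in\mathbb R^n$ to the function $y\mapsto\langle g,y\rangle/(2n)$. The squared $L^2$ norms of the input and the output are $\|g\|_2^2/(2n)$ and $s^2\|g\|_2^2/(8n^2)$. Both operator norms therefore equal $s/(2\sqrt n)\le C_0\sqrt n/\Delta$. ∎

*Proof of Theorem 8.* Write $R=R_\Delta(a)$, and let $d$ attain the maximum in its definition.

*The case $d\ge3$.* Apply Lemma 13 with $n=\lfloor(d-1)/2\rfloor\ge d/4$. We may assume $C_0\ge2$. Since $R\le\sqrt d/\Delta\le2\sqrt n/\Delta$, the number $\beta=R\Delta/(2C_0\sqrt n)$ is at most $1/2$. Thus
$$W=\tfrac12+\beta K_\mu,\qquad U=\tfrac12+\beta K_\nu$$
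take values in $[0,1]$. They are $\mathcal D_\Delta$-indistinguishable by Lemma 12(a).

Both have rank at most $2n+1\le d$. Both are within $\beta C_0\sqrt n/\Delta=R/2$ of a rank-one operator, so $|\lambda_j|\le R/2\le a_d\le a_j$ for $2\le j\le d$. Hence $W,U\in\mathcal W_\infty(a)$. Their distance is at least $\beta c_0\sqrt n/\Delta=c_0R/(2C_0)$.

*The case $d\le2$.* Here $R\le\sqrt2/\Delta$. Let $w$ be uniform on $[0,1]$, and let $w'$ be distributed according to the Gauss quadrature rule on $[0,1]$ with $\Delta$ nodes. Their moments agree up to degree $\Delta$. By Example 3, the rank-one graphons $W=w\otimes w$ and $U=w'\otimes w'$ are $\mathcal D_\Delta$-indistinguishable, and they lie in $\mathcal W_\infty(a)$.

With probability at least $1/2$, the variable $w$ is at distance at least $1/(4\Delta)$ from every node. So every coupling satisfies
$$4\|W-U\|_\square\ge\|(T_W-T_U)\mathbf 1\|_1=\tfrac12\mathbb E|w-w'|\ge\frac1{16\Delta}.$$

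*Finite graphs.* Put $n=100\Delta$. Since $\sum_{j<\Delta}\binom nj\le(100e)^\Delta<2^{10\Delta}$, we can greedily choose $v_1,\dots,v_n\in\mathbb F_2^{10\Delta}$ so that any $\Delta$ of them are linearly independent. Let $\nu$ be the law of $(\langle b,v_i\rangle)_{i\le n}\in\{0,1\}^n$ for uniform $b\in\mathbb F_2^{10\Delta}$. Let $\mu$ be uniform on $\{0,1\}^n$. Any $\Delta$ coordinates are independent and uniform under $\nu$, so the moments agree up to degree $\Delta$.

The support $A$ of $\nu$ has at most $2^{n/10}$ points. Any two points of $\{0,1\}^n$ in a Euclidean ball of radius $r=\sqrt n/6$ differ in at most $n/9$ coordinates. By the entropy bound for Hamming balls, such a ball has $\mu$-measure at most $2^{-0.49n}\le1/(4(|A|+n))$. Lemma 12 shows that $K_\mu$ and $K_\nu$ are $\mathcal D_\Delta$-indistinguishable and at distance at least $r/(64n)=1/(3840\sqrt\Delta)$.

These kernels are $\{0,1\}$-valued and bipartite, and they live on finitely many atoms of rational mass. Duplicating vertices turns them into finite simple graphs of equal order. ∎

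### 2.7 Sparse Graphs: Unbounded Graphons

A bounded graphon is determined by its densities [7]. In $\mathcal W_p$ this fails, by an amount that we can now determine.

**Theorem 14.** *Let $2\le p<\infty$. Consider the pairs $W,U\in\mathcal W_p$ such that $t(F,W)=t(F,U)$ in $[0,\infty]$ for every simple graph $F$. The supremum of $\delta_\square(W,U)$ over these pairs lies between $1/(3840\sqrt{\lfloor p\rfloor})$ and $114/\sqrt{\lfloor p\rfloor}$.*

*Proof.* Put $\Delta=\lfloor p\rfloor$. The upper bound follows from Theorem 7.

For the lower bound, take the two finite graphs of Theorem 8. Choose $w\ge0$ with $\|w\|_p\le1$ and $\mathbb E\,w^{\Delta+1}=\infty$. Rescale each graph to mass $1-\varepsilon$ and add a disjoint component of mass $\varepsilon$ carrying $w\otimes w$. Both resulting graphons lie in $\mathcal W_p$.

Every $F\notin\mathcal D_\Delta$ now has infinite density in both, by Example 3. The densities of $F\in\mathcal D_\Delta$ still agree, because each connected component of $F$ must be mapped into a single part. As $\varepsilon\to0$, the two graphons converge in cut distance to the original graphs. ∎

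The freedom to choose $\ell$ in Theorem 6 lets us evaluate $h$ on sparse simple graphs. We use normalized subgraph counts, as in the method of moments of Bickel, Chen and Levina [24].

Sample independent points $z_1,\dots,z_N$, and join $i$ and $j$ independently with probability $\min\{1,\rho_NW(z_i,z_j)\}$. For the resulting graph $G_N$, put
$$\hat t(F,G_N)=\frac{\operatorname{inj}(F,G_N)}{N^{|V(F)|}\rho_N^{|E(F)|}},$$
where $\operatorname{inj}$ counts injective homomorphisms.

**Theorem 15.** *Let $\gamma>0$, and suppose that $\rho_N\to0$ and $\rho_N\ge N^{\gamma-1}$. Let $h$ be the polynomial of Theorem 6(i), with $\ell>1/\gamma$. For every $W\in\mathcal W_p$, the value of $h$ at the numbers $\hat t(F,G_N)$ converges in probability to $h(W)$.*

*Proof.* It suffices to show that $\hat t(F,G_N)\to t(F,W)$ in probability for each $F\in\mathcal D_{\Delta,\ell}$.

Let $H$ be a subgraph of $F$ with at least one vertex. Consider one of the subdividing paths, of length $k\ge\ell$. If $H$ contains all its edges, then $H$ contains its $k-1$ interior vertices. If $H$ contains $j<k$ of its edges, then $H$ contains at least $j$ interior vertices. Hence $|E(H)|\le\frac{\ell}{\ell-1}|V(H)|$. Since $\ell\gamma>1$, it follows that $N^{|V(H)|}\rho_N^{|E(H)|}\to\infty$.

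Suppose first that $W$ is bounded. Then $\mathbb E\,\hat t\to t(F,W)$. Vertex-disjoint copies of $F$ occur independently, and pairs of copies that intersect in $H$ contribute $O(N^{-|V(H)|}\rho_N^{-|E(H)|})$ to the variance. So the variance tends to zero.

In general, couple $G_N$ with its subgraph generated by $\min\{W,M\}$. Once $\rho_NM\le1$, the expected absolute difference of the two normalized counts is at most $t(F,W)-t(F,\min\{W,M\})$. This tends to zero as $M\to\infty$, by monotone convergence and the finiteness of $t(F,W)$. ∎

## 3 Graphs with Features

### 3.1 Definition

A *featured graphon* is a pair $(W,x)$, where $W$ is a $[0,1]$-valued graphon and $x$ is a measurable map from $\Omega$ to the Euclidean unit ball of $\mathbb R^q$. The distance between $(W,x)$ and $(U,x')$ is the infimum over couplings of
$$\|W-U\|_\square+\sup_A\Big\|\int_A(x-x')\Big\|_2 .$$
For fixed $q$, the second term is equivalent to the $L^1$ distance of the features. After identifying points at distance zero, this space is compact [25, 26].

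Following Herbst and Jegelka [5], we attach a monomial to each pattern vertex. For a simple graph $F$ and multi-indices $\alpha_u\in\mathbb N^q$, put
$$t(F,\alpha;W,x)=\int\prod_{u\in V(F)}x(z_u)^{\alpha_u}\prod_{uv\in E(F)}W(z_u,z_v)\,dz .$$
These densities are continuous, as one sees by replacing the factors one at a time. The *degree* of $(F,\alpha)$ is $\max_u(\deg u+|\alpha_u|)$.

### 3.2 Universality Theorem

**Theorem 16.** *Let $\Delta\ge2$ and $q\ge1$. Every 1-Lipschitz function of featured graphons is uniformly within $171/\sqrt\Delta$ of a polynomial in the densities of degree at most $\Delta$. For some 1-Lipschitz function, every function of these densities has error at least $c/\sqrt\Delta$.*

*Proof.* The lower bound follows from the finite graphs of Theorem 8 with zero features. For the upper bound, let $(W,x)$ and $(U,x')$ have equal densities of degree at most $\Delta$. By Theorem 5, it suffices to show that their distance is at most $340/\sqrt\Delta$.

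Repeat the proof of Lemma 9 with the additional factors $x(z_u)^{\alpha_u}$ in (4), where $\deg_Hu+|\alpha_u|\le\Delta$. These factors are bounded by 1, so (5) remains valid. Apply the invariant theory to $\Lambda$ and the tensors $\mathbb E[x^\alpha\xi^{\otimes j}]$ with $j+|\alpha|\le\Delta$. It gives eigenbases for which $(\xi,x)$ and $(\xi',x')$ have the same joint moments up to degree $\Delta$. We take $d$ to be the minimum of $\Delta$ and the rank, with $\xi$ empty if the rank is zero. Then $|\lambda_{d+1}|\le\Delta^{-1/2}$.

The matrix $\mathbb E\,xx^\top=\mathbb E\,x'x'^\top$ has trace at most 1. Let $E$ be the span of its $\min\{q,\Delta\}$ leading eigenvectors. For every unit vector $u\perp E$, both $\langle u,x\rangle$ and $\langle u,x'\rangle$ have $L^2$ norm at most $\Delta^{-1/2}$.

Let $X$ consist of $\xi$ and the orthonormal coordinates of the projection of $x$ to $E$. Define $X'$ in the same way. Lemma 10 applies with $S=2\sqrt\Delta$. On the lifted coupling, (6) gives $\|W-U\|_\square\le226/\sqrt\Delta$. Splitting $u$ along $E$ and $E^\perp$ gives
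$$\sup_A\Big\|\int_A(x-x')\Big\|_2\le\sup_{\|u\|_2=1}\|\langle u,x-x'\rangle\|_{L^2}\le\frac{112+2}{\sqrt\Delta}.$$
The two bounds add up to $340/\sqrt\Delta$. ∎

### 3.3 The Choice of Encoders

The convolution of [1] applies the same encoder $\phi:\mathbb R^q\to\mathbb R$ at every pattern vertex. Its graphon version is
$$t_\phi(F;W,x)=\int\prod_{u\in V(F)}\phi(x(z_u))\prod_{uv\in E(F)}W(z_u,z_v)\,dz,$$
up to normalization by a power of $\int\phi(x)$. In [1, Lemma 19], such encoders are used to separate finite featured graphs. That statement does not extend to graphons, so Theorem 16 needs encoders that vary with the pattern vertex.

**Theorem 17.** *There are two featured graphons at positive distance on which $t_\phi(F;\cdot)$ agrees for every simple graph $F$ and every bounded measurable $\phi$.*

*Proof.* Let $\Omega=\mathbb Z_3\times\mathbb T\times\mathbb T$, with points $(j,s,\psi)$ and density $1+\cos(\psi-s)$ relative to the uniform measure. With $e_0,e_1,e_2$ the standard basis of $\mathbb R^3$, put
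$$x(j,s,\psi)=\tfrac12\big(e_j,\ \mathbf 1[j=0]\,e^{i\psi}\big)\in\mathbb R^3\times\mathbb C=\mathbb R^5 .$$
Define a symmetric $W_\beta$, vanishing within each of the three parts, by
$$W_\beta\big((j,s,\psi),(j+1,s',\psi')\big)=\tfrac12\big(1+\cos(s'-s-\beta)\big).$$
We compare $(W_\beta,x)$ and $(W_{-\beta},x)$ for $\beta=\pi/6$.

Fix $\phi$ and integrate out $\psi$ at every pattern vertex. The resulting vertex weight is constant on each of the parts $j=1$ and $j=2$. On the part $j=0$ it has the form $b_0+b_1\cos(s-s_0)$. The reflection $s\mapsto2s_0-s$, applied to all three parts, preserves this weight and turns $W_\beta$ into $W_{-\beta}$. Hence all the values $t_\phi$ agree.

Now take a path with four vertices. Give them the factors $\mathbf 1[j=0]e^{-i\psi}$, $\mathbf 1[j=1]$, $\mathbf 1[j=2]$ and $\mathbf 1[j=0]e^{i\psi}$, in this order. Each factor is a complex linear combination of the coordinates of $x$. The resulting integral is therefore a linear combination of densities $t(F,\alpha;\cdot)$, and is continuous. We have
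$$\mathbb E[e^{i\psi}\mid s]=\tfrac12e^{is},\qquad\int_{\mathbb T}\tfrac12\big(1+\cos(s'-s-\beta)\big)e^{is'}=\tfrac14e^{i(s+\beta)}.$$
So the integral equals $12^{-4}e^{\pm3i\beta}=\pm12^{-4}i$ on $(W_{\pm\beta},x)$. These values differ, and the distance is positive. ∎

## 4 Conclusion

We have extended the universality theorem of NT and Maehara to functions that are not invariant and to graphons that are not bounded. For patterns of maximum degree $\Delta$, the optimal error for Lipschitz functions is of order $R_\Delta(a)$ under every spectral profile $a$. In particular, it is of order $\Delta^{-1/2}$ on the class of all graphs, with or without features.

The results have three limitations. Theorem 6 does not bound the order or treewidth of the patterns, or the degree of the polynomial, so it gives no running time. Its lower bound for a general profile uses weighted graphons; we obtain finite simple graphs only for the unrestricted profile. Finally, Theorem 15 needs a polynomially growing average degree and does not cover graphs of bounded average degree.

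## References

[1] H. NT and T. Maehara. Graph homomorphism convolution. ICML, 2020. arXiv:2005.01214.

[2] C. Borgs, J. T. Chayes, H. Cohn and Y. Zhao. An $L^p$ theory of sparse graph convergence I: limits, sparse random graph models, and power law distributions. *Trans. Amer. Math. Soc.*, 2019. arXiv:1401.2906.

[3] P. Diao, D. Guillot, A. Khare and B. Rajaratnam. Differential calculus on graphon space. *J. Combin. Theory Ser. A*, 2015.

[4] J. Böker, R. Levie, N. Huang, S. Villar and C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023. arXiv:2306.03698.

[5] D. Herbst and S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. ICLR, 2025. arXiv:2503.14338.

[6] S. Yao, E. Levin and M. Díaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.

[7] C. Borgs, J. T. Chayes, L. Lovász, V. T. Sós and K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.

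[8] L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

[9] J. Böker. Graph similarity and homomorphism densities. ICALP, 2021. arXiv:2104.14213.

[10] A. Dahan, M. Grohe, D. Neuen and T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

[11] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. *J. Combin. Theory Ser. B*, 2026. arXiv:2206.10321.

[12] J.-Y. Cai and B. Young. Vanishing signatures, orbit closure, and the converse of the Holant theorem. arXiv:2509.10991, 2025.

[13] D. Kunszenti-Kovács. Uniqueness of Banach space valued graphons. *J. Math. Anal. Appl.*, 2019.

[14] B. Szegedy. Limits of kernel operators and the spectral regularity lemma. *European J. Combin.*, 2011.

[15] B. Szegedy. Edge coloring models and reflection positivity. *J. Amer. Math. Soc.*, 2007.

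[16] B. Young. The converse of the real orthogonal Holant theorem. arXiv:2409.06911, 2024.

[17] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[18] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[19] I. H. Sloan and S. Joe. *Lattice Methods for Multiple Integration*. Oxford University Press, 1994.

[20] S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013. arXiv:1009.2376.

[21] S. Machado. On Bishop's generalization of the Weierstrass–Stone theorem. *Indag. Math.*, 1977.

[22] R. Goodman and N. R. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

[23] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[24] P. J. Bickel, A. Chen and E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.

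[25] R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.

[26] L. Rauchwerger and R. Levie. A note on graphon-signal analysis of graph neural networks. Preprint, 2025.
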